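\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\BQP}{\mathsf{BQP}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\ntr}{\overline{\tr}\,}

\title{Computational--statistical gaps for estimating Pauli observables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Given a list of $m$ Pauli strings and copies of an unknown $n$-qubit state, Pauli shadow tomography asks for all $m$ expectation values. Chen, Gong and Ye determined its single-copy sample complexity for every list, up to a factor $\log m$. They asked whether there are lists on which no polynomial-time protocol attains this optimum.

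We show that there are, and that the gap is nearly as large as it can be.
\begin{itemize}
\item Assume $\NP\not\subseteq\BQP$. For every constant $b$ there are lists of $m\ge n^b$ strings of polylogarithmic weight for which $O(n\log n)$ copies and single-qubit measurements suffice, yet every polynomial-time single-copy protocol needs $\Omega(m/n)$ copies. The protocol may be adaptive, entangling and non-Clifford.
\item Under the same assumption, a polynomial gap survives $n^{1-\gamma}$ qubits of persistent quantum memory, for every $\gamma>0$.
\item Unconditionally, take any anticommutation graph and delete each edge with probability $p\le1/2$. With high probability, measuring commuting groups is then optimal among all single-copy protocols, up to a factor $\mathrm{polylog}(m)/p$. This is false without the perturbation.
\end{itemize}
The main tool is an uncertainty relation for randomly perturbed Pauli lists. It is governed by the independence number of an arbitrary underlying graph, where earlier general bounds used the Lov\'asz number.
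\end{abstract}

\tableofcontents

\section{Introduction}

Many quantum experiments end with the same step. A list of Pauli observables has been fixed in advance, and their expectations must be read off from as few preparations of the state as possible.

\begin{problem}[Pauli shadow tomography]\label{prob}
Given a list $A=(P_1,\dots,P_m)$ of distinct nonidentity $n$-qubit Pauli strings and copies of a state $\rho$, estimate every $\tr(P_i\rho)$ to within $\eps$, with overall success probability at least $2/3$.
\end{problem}

Chen, Gong and Ye~\cite{CGY} proved that without quantum memory this takes $1/(\eps^2\delta_A)$ copies, up to a factor $O(\log m)$, where
\[
\delta_A=\min_{\pi}\max_{\rho}\ \E_{P\sim\pi}\tr(P\rho)^2
\]
and $\pi$ ranges over distributions on $A$. Their protocol begins by solving this minimax problem. In practice one instead colors the anticommutation graph $G_A$ and measures each color class in a common eigenbasis. We call this \emph{grouping}. We study three questions about the distance between the theory and the practice.

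\medskip\noindent\textbf{(1) Attaining the optimum efficiently.}
Finding a good grouping is NP-hard~\cite{JGM,VYI}. This does not make learning hard, because a protocol need not group. It could use a quantum computer to design a measurement that gives weak information about many anticommuting strings at once. The following was posed as an open problem in~\cite{CGY}.
\begin{center}\emph{Can a polynomial-time protocol always come close to the optimal number of copies?}\end{center}
Theorem~\ref{thm:gap} says no. In the worst case it can barely improve on measuring the observables one at a time.

\medskip\noindent\textbf{(2) The role of quantum memory.}
With $n$ qubits of memory, Bell sampling efficiently estimates all magnitudes $|\tr(P_i\rho)|$ from $O(\log m/\eps^4)$ copies~\cite{HKP21}. It needs no understanding of the list.
\begin{center}\emph{Does a much smaller memory already remove the computational obstacle?}\end{center}
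Theorem~\ref{thm:memory} shows that $n^{1-\gamma}$ qubits do not, even for magnitudes.

\medskip\noindent\textbf{(3) The loss from grouping.}
Clifford measurements are optimal for certain classes of graphs~\cite{XWY,XYW}, and they lose a power of $m$ on others~\cite{XSW,SLH}.
\begin{center}\emph{Is the advantage of general measurements over grouping robust?}\end{center}
Theorem~\ref{thm:smooth} shows that it is not, for any graph. The technique behind this answer also yields the first two.

\section{Our results}

A protocol is \emph{efficient} if it is a uniform quantum algorithm that receives the list $A$ and runs in time $\mathrm{poly}(n,m)$. It is \emph{memory-free} if it keeps only classical data from one copy to the next. All hardness statements take $\eps=1/6$, and they hold even if only the magnitudes $|\tr(P_i\rho)|$ are required.

\subsection{Computational--statistical gaps}

Two strings \emph{conflict} if they have different nonidentity factors on some qubit. A \emph{compatible group} is a set of strings with no conflicts. It can be measured in one product basis. Call a list \emph{easy} if its strings have weight at most $\log^9 n$ and it splits into at most $n$ compatible groups. An easy list can be learned from $O(n\log m)$ copies by nonadaptive single-qubit measurements.

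\begin{theorem}[Main theorem]\label{thm:gap}
There is a constant $c>0$ with the following property. Fix an integer $b\ge3$. Suppose an efficient memory-free protocol solves Problem~\ref{prob} with at most $cm/n$ copies on all easy lists with $n^b\le m\le n^{b+1}$ and $n$ large. Then $\NP\subseteq\BQP$.
\end{theorem}

In terms of $m$, the gap is between $\widetilde O(m^{1/b})$ and $\Omega(m^{1-1/b})$. Since $O(m\log m)$ copies always suffice efficiently, the exponent is optimal as $b\to\infty$. The weight cannot be reduced to $o(\log n)$, because classical shadows learn strings of weight $w$ efficiently from $O(3^w\log m)$ copies~\cite{HKP20}. The difficulty lies in finding a good measurement: with the grouping supplied as advice, the protocol for easy lists is efficient.

\begin{theorem}\label{thm:memory}
Fix rationals $0<\gamma<1$ and $0<\eta<\gamma/4$. Consider lists of at most $n^2$ strings of weight at most $\log^9n$ that split into at most $n^\eta$ compatible groups. Suppose an efficient protocol with $n^{1-\gamma}$ qubits of persistent memory solves Problem~\ref{prob} on all such lists, for large $n$, with at most $n^{\gamma/2-\eta}$ copies. Then $\NP\subseteq\BQP$.
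\end{theorem}

The same reduction shows that the sample complexity cannot even be estimated. The \emph{beta number} of $A$ is $\beta(A)=\max_\rho\sum_i\tr(P_i\rho)^2$.

\begin{corollary}\label{cor:approx}
For every $\eta>0$ it is NP-hard under randomized reductions to approximate $\delta_A$ or $\beta(A)$ within a factor $m^{1-\eta}$, or $\|\sum_iP_i\|$ within a factor $m^{1/2-\eta}$. This holds for strings of weight at most $\log^9n$.
\end{corollary}

All three exponents are optimal, since these quantities lie in $[1/m,1]$, $[1,m]$ and $[\sqrt m,m]$ respectively.

\subsection{Grouping is optimal after a perturbation}

Write $\alpha$ and $\chi$ for the independence and chromatic numbers. For $V\subseteq[m]$, let $\beta(V)$ be the beta number of the sublist indexed by $V$.

\begin{theorem}\label{thm:smooth}
Let $\Gamma$ be any graph on $[m]$, with $m$ large, and let $0<p\le1/2$. Form $G$ by deleting each edge independently with probability $p$. With probability at least $1-1/m$, every list $A$ with $G_A=G$ satisfies the following.
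\begin{itemize}
\item For all $V\subseteq[m]$, we have $\alpha(\Gamma[V])\le\beta(V)\le O(p^{-1}\log^7m)\,\alpha(\Gamma[V])$.
\item For $\eps\le1/6$, every memory-free protocol needs $\Omega\big(p\,\chi(\Gamma)/(\eps^2\log^8m)\big)$ copies. Grouping uses $O(\chi(\Gamma)\log m/\eps^2)$.
\end{itemize}
\end{theorem}

Some perturbation is necessary. For lexicographic powers of the complement of the $7$-cycle, the calculation in~\cite{SLH} gives $\chi(G_A)\ge m^{0.02}/\delta_A$.

Theorem~\ref{thm:smooth} transfers any hardness result for approximating $\chi$ to learning, with polylogarithmic loss.

\begin{corollary}\label{cor:color}
Let $T(m)\ge1$ be computable in polynomial time. Suppose an efficient memory-free protocol solves Problem~\ref{prob} with $T(m)$ copies whenever $\chi(G_A)\le K(m)$. Then a polynomial-time quantum algorithm distinguishes $m$-vertex graphs with $\chi\le K(m)$ from those with $\chi\ge C\,T(m)\log^8m$, where $C$ is an absolute constant.
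\end{corollary}

\section{Overview of techniques}

\paragraph{What the reduction needs.}
We can test a protocol by running it on states that we prepare ourselves. It therefore suffices to map colorable graphs to easy lists, and graphs with no large independent set to lists with small $\beta$, on which every protocol fails. The standard upper bound on $\beta$ is the Lov\'asz number. It is computable in polynomial time, so it cannot certify the negative instances of an NP-hard problem unless $\NP\subseteq\mathsf{BPP}$. We need to bound $\beta$ by $\alpha$ itself, and we do so by randomizing the commutation relations.

\paragraph{Very high moments.}
It is enough to bound the norm of a sum of $s$ of the strings, for every choice of $s$ strings. These generate an algebra of dimension exponential in $s$, so the trace method needs moments of order at least $s$. Words with many repeated letters then matter. The frequently repeated letters form a much smaller set $S$. We condition on the randomness inside $S$ and bound their contribution by the norm of the sum over $S$. The result is a recursion that contracts.

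\paragraph{Two encodings of a word.}
The remaining letters contribute only if most conflicting pairs cross an even number of times. We must show that such a word has roughly $\sqrt{s\alpha}$ choices per position, rather than $s$. Follow the vector of letter parities along the word. Call a position \emph{old} if the relevant part of this vector is close to a short sum of much earlier ones, and \emph{new} otherwise. One relation at an old position reveals many nearby letters, so the old positions are cheap given the new ones. The crossing constraints in turn nearly determine where each letter has its new positions, so these are cheap given the old ones. We pay in full only for the smaller class, which gives the square root.

\paragraph{Few qubits and low weight.}
Independent random edges generally need many qubits. For Theorem~\ref{thm:gap} we instead repeat each qubit polylogarithmically many times and erase factors at random. The crossing constraints then hold only modulo spaces of small total dimension. The decoder learns these spaces as it reads the word.

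\section*{Future directions}

\paragraph{The optimal tradeoff with memory.}
With $k$ qubits of memory, the bound in Theorem~\ref{thm:memory} is about $\sqrt{n/k}$. We do not know whether efficient protocols can be forced to use nearly $m/k$ copies on lists that are statistically easy.

\paragraph{Unperturbed lists.}
It remains open whether the cost of grouping is always at most a fixed polynomial in $1/\delta_A$ and $\log m$. See Question~8 of~\cite{SLH} for a related problem.

\section{Related work}

\paragraph{Pauli shadow tomography.}
Lower bounds in terms of $\beta$ come from~\cite{CCHL}. The matching minimax protocol is from~\cite{CGY}. That paper and~\cite{KGKB} also relate Clifford protocols to fractional coloring. Semidefinite hierarchies for $\delta_A$ are developed in~\cite{XYW}. The hardness results in~\cite{JGM,VYI} concern the grouping problem and do not constrain general measurements. Recent work studies the complexity of other tasks, such as detecting a large Pauli coefficient~\cite{Cif} and verifying a classical shadow~\cite{KRRKG}.

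\paragraph{Uncertainty relations from graphs.}
The bounds $\alpha\le\beta\le\vartheta$, with $\vartheta$ the Lov\'asz number, appear in~\cite{HO,GHG}. Xu, Schwonnek and Winter~\cite{XSW} proved that $\beta$ depends only on the graph and can exceed $\alpha$. Graphs for which the weighted versions of $\alpha$ and $\beta$ agree are studied in~\cite{XWY}. Theorem~\ref{thm:smooth} gives approximate agreement near every graph.

\paragraph{Sources of the methods.}
Moments of operators with random commutation signs go back to Speicher~\cite{Spe}, and norms of random Pauli sums are studied in~\cite{CDBBT}. Counting words by encoding them follows the tradition of~\cite{FK}. Setting exceptional words aside before taking expectations is familiar from~\cite{Bor}. Our edge model is of the semirandom kind used for coloring in~\cite{BlS}. The reduction uses Khot's theorem~\cite{Khot} and randomized graph products~\cite{BeS}. The entropy argument in Section~\ref{sec:memory} combines ideas from random access codes~\cite{Nay} and de Finetti theorems under local measurements~\cite{BH}.

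\section{Preliminaries}

We write $\|\cdot\|$ for the operator norm and $\ntr$ for the normalized trace. Ranks are over $\F_2$.

\subsection{Words and realizations}

A \emph{realization} of a graph $G$ on $V$ is a family of Pauli strings $(P_i)_{i\in V}$ in which exactly the adjacent pairs anticommute. For a word $w\in V^N$ put $P_w=P_{w_1}\cdots P_{w_N}$. Let $u_t\in\F_2^V$ record the parity of the number of occurrences of each letter in $w_1\cdots w_t$, with $u_0=0$. The word is \emph{even} if $u_N=0$.

The \emph{crossing matrix} $c$ of an even word has zero diagonal. For $i\ne j$, the entry $c_{ij}$ is the parity of the number of pairs $t<t'$ with $w_t=j$ and $w_{t'}=i$. The matrix is symmetric, and $c_{ij}$ is unchanged if other letters are deleted. Sorting the word gives the first identity below, and the second follows from the definitions:
\begin{equation}\label{eq:cross}
P_w=(-1)^{\sum_{ij\in E(G)}c_{ij}}\,I,\qquad\qquad \sum_{t:\,w_t=i}u_t(j)=c_{ij}\quad(j\ne i).
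\end{equation}

The \emph{standard realization} of $G[V]$ acts on $|V|$ qubits by $\hat P_i=X_i\prod_{j\in V,\,j<i,\,j\sim i}Z_j$. In it, words that are not even have trace zero. Define $\lambda(V)=\|\sum_{i\in V}\hat P_i\|$, with $\lambda(\varnothing)=0$.

\begin{lemma}[cf.~\cite{XSW}]\label{lem:real}
In any realization, $\|\sum_{i\in V}z_iP_i\|\le\lambda(V)$ for real $|z_i|\le1$. For complex $|z_i|\le1$ the norm is at most $2\lambda(V)$.
\end{lemma}
\begin{proof}
For uniform signs $\sigma_i$, the moment $\E_\sigma\ntr(\sum_i\sigma_iP_i)^{2j}$ is a sum over even words. By~\eqref{eq:cross} it depends only on the graph. Taking $2j$-th roots and letting $j\to\infty$, so does $\max_\sigma\|\sum_i\sigma_iP_i\|$. In the standard realization, conjugation by $Z_i$ negates only $\hat P_i$, so this maximum is $\lambda(V)$. Convexity gives the real case. Splitting into real and imaginary parts gives the complex case.
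\end{proof}

\subsection{Learning with and without quantum memory}

A protocol with $k$ qubits of \emph{persistent memory} applies an adaptively chosen instrument to its memory and one fresh copy. It keeps the classical outcome and $k$ output qubits, and repeats. The memory is never reset, and classical storage is unrestricted. Memory-free protocols have $k=0$.

Let $\eps\le1/6$, $\rho_0=I/2^n$ and $\rho_i=(I+3\eps P_i)/2^n$. For a given protocol, let $d_i$ be the total variation distance between its transcripts on $\rho_0$ and on $\rho_i$. A correct protocol has $d_i\ge1/3$ for all $i$, as witnessed by the event that its $i$-th estimate exceeds $3\eps/2$ in magnitude.

\begin{lemma}[cf.~\cite{CCHL,CGY}]\label{lem:lecam}
For a memory-free protocol using $T$ copies and any nonempty $V\subseteq[m]$,
\[
\E_{i\in V}\,d_i\le3\eps\sqrt{T\beta(V)/(2|V|)}.
\]
\end{lemma}
\begin{proof}
Condition on the history. An outcome with POVM element $F$ has likelihood ratio $1+3\eps x_i$, where $x_i=\tr(FP_i)/\tr F$. Under $\rho_0$ we have $\E x_i=0$. Since $F/\tr F$ is a state, $\sum_{i\in V}x_i^2\le\beta(V)$. Now use $-\ln(1+y)\le-y+y^2$ for $|y|\le1/2$. By the chain rule, the relative entropy of the transcript on $\rho_0$ with respect to that on $\rho_i$ is at most $9\eps^2T\beta(V)/|V|$ on average over $i$. Pinsker's inequality and concavity finish the proof.
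\end{proof}

\subsection{Hardness of coloring}

\begin{theorem}[Khot~\cite{Khot}; see also~\cite{MS} for this formulation]\label{thm:khot}
For every sufficiently large constant $K$ there is a constant $\Delta$ such that the following is NP-hard. Given a graph on $\nu$ vertices of maximum degree at most $\Delta$, distinguish $\chi\le K$ from $\alpha\le\nu/K^{(\log K)/25}$.
\end{theorem}

\section{An uncertainty relation for perturbed lists}

In this section $m$ exceeds an absolute constant, and all implied constants are absolute.

\subsection{Two perturbation models}

Each model has a fixed graph $\Gamma$ and a random anticommutation graph $G\subseteq\Gamma$ on $[m]$.

\begin{description}
\item[(E) Edge deletion.] The graphs $\Gamma,G$ and the probability $p$ are as in Theorem~\ref{thm:smooth}. Put $L=\lceil\log_2m\rceil$ and $a_V=\alpha(\Gamma[V])$.
\item[(D) Dilution.] We are given $Q_1,\dots,Q_m\in\{I,X,Z\}^{\otimes n_0}$, and $\Gamma$ is their conflict graph. Put $L=\lceil\log_2(mn_0)\rceil$. With independent uniform bits $\xi_{i,q,h}$, define
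\[
P_i=\bigotimes_{q=1}^{n_0}\bigotimes_{h=1}^{L^7}(Q_{i,q})^{\xi_{i,q,h}},
\]
where $Q_{i,q}$ is the factor of $Q_i$ on qubit $q$. Let $G$ be the anticommutation graph of the $P_i$. Put $p=1/2$ and $a_V=\alpha(\Gamma[V])+n_0$.
\end{description}
In both models let $W_V=\lceil a_VL^6/p\rceil$. This is monotone in $V$.

\begin{theorem}\label{thm:unc}
In either model, with probability at least $1-1/m$, every nonempty $V\subseteq[m]$ satisfies
\[
\lambda(V)=O\big(\sqrt{|V|\,W_V}\big),\qquad \beta(V)=O(a_VL^7/p).
\]
\end{theorem}

Fix $V$, and write
\[
s=|V|,\qquad \ell=sL,\qquad r=2L^2,\qquad a=a_V,\qquad W=W_V.
\]
In model (D), let $\mathcal X_q$ and $\mathcal Z_q$ be the sets of $i\in V$ with $Q_{i,q}=X$ and $Q_{i,q}=Z$ respectively.

\begin{definition}
A word over $V$ is \emph{light} if it has length at most $2\ell$ and no letter occurs more than $r$ times. It is \emph{tame} if it is light, even, and satisfies the condition for its model:
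\begin{description}
\item[(E)] At most $\ell L/p$ edges $ij$ of $\Gamma$ have $c_{ij}=1$.
\item[(D)] $\sum_q\rank c[\mathcal X_q,\mathcal Z_q]\le2\ell/L^6$.
\end{description}
\end{definition}

For $S\subseteq V$, let $\mathcal F_S$ denote the randomness inside $S$. This means the edges of $G[S]$ in (E), and the bits $\xi_{i,q,h}$ with $i\in S$ in (D). In both cases it determines $\lambda(S)$.

\begin{lemma}\label{lem:wild}
Let $\tilde w$ be a word over $V$. Suppose that deleting the letters of $S$ leaves a word $w$ that is light but not tame. Then $|\E[\ntr\hat P_{\tilde w}\mid\mathcal F_S]|\le2^{-2\ell L}$.
\end{lemma}
\begin{proof}
The trace is zero unless $\tilde w$ is even. So assume this, and let $c$ be the crossing matrix of $w$. The trace is the sign in~\eqref{eq:cross}.

In (E), each edge of $\Gamma$ with $c_{ij}=1$ contributes an independent factor whose mean has magnitude $1-2p$. The bound is therefore $(1-2p)^{\ell L/p}\le2^{-2\ell L}$.

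In (D), the sign is a product of independent factors, one for each pair $(q,h)$. Let $x$ and $z$ be the vectors of bits $\xi_{i,q,h}$ on $\mathcal X_q\setminus S$ and $\mathcal Z_q\setminus S$. The factor is $(-1)^{x^\top c'z+f(x,z)}$, where $c'=c[\mathcal X_q\setminus S,\mathcal Z_q\setminus S]$ and $f$ is affine. Its average over $z$ vanishes unless $x^\top c'$ equals one fixed vector. So its mean has magnitude at most $2^{-\rank c'}$. These ranks sum over $(q,h)$ to more than $L^7\cdot2\ell/L^6=2\ell L$.
\end{proof}

\subsection{Counting tame words}

\begin{lemma}\label{lem:free}
Let $z_1,\dots,z_N$ be vectors over $\F_2$. Call $t$ \emph{free} if $z_t\ne\sum_{t'\in Y}z_{t'}$ for every $Y\subseteq[1,t-W]$ with $|Y|<2r$, including $Y=\varnothing$. Fix a vector $z$ and $j\le r$. Then at most $W^j$ sets $Z$ consist of $j$ free positions, at pairwise distance at least $W$, with $\sum_{t\in Z}z_t=z$.
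\end{lemma}
\begin{proof}
The case $j=0$ is clear. Let $Z,Z'$ be two such sets with maxima $t\ge t'$. If $t-t'\ge W$, then $Y=(Z\setminus\{t\})\triangle Z'$ shows that $t$ is not free. Hence the maximum has at most $W$ possible values. Remove it and apply induction.
\end{proof}

\begin{lemma}\label{lem:count}
The number of tame words of length $N$ is at most $2^{O(\ell)}(sW)^{N/2}$.
\end{lemma}
\begin{proof}
There are $s^N$ words in all, so we may assume $W<s$. A letter can be named with $L$ bits and a position with $2L$ bits. We attach to each tame word a \emph{record} of $O(\ell)$ bits, in four parts, and bound the number of words with a given record. Arbitrary choices are made once for each word.

\paragraph{Step 1: linear constraints.}
A \emph{view} $\kappa$ is a pair $(R_\kappa,C_\kappa)$ of disjoint subsets of $V$, taken from the following fixed family.

In (E) there is one view for each letter $i$. It has $R_\kappa=\{i\}$, and $C_\kappa$ is the neighborhood of $i$ in $\Gamma[V]$. Set $g_\kappa=0$.

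In (D) each qubit $q$ has two views, $(\mathcal X_q,\mathcal Z_q)$ and $(\mathcal Z_q,\mathcal X_q)$. Let $U_\kappa\subseteq\F_2^{C_\kappa}$ be the row space of $c[R_\kappa,C_\kappa]$. Tameness gives $\sum_\kappa\dim U_\kappa\le4\ell/L^6$. Choose an invertible submatrix $c[I_\kappa,J_\kappa]$ of $c[R_\kappa,C_\kappa]$ of maximum size. The rows indexed by $I_\kappa$ form a basis of $U_\kappa$, and restriction to $J_\kappa$ is a bijection from $U_\kappa$ to $\F_2^{J_\kappa}$. For $y\in\F_2^V$, let $g_\kappa(y)$ be the element of $U_\kappa$ that agrees with $y$ on $J_\kappa$.

In both models there are at most $2^L$ views. Define the linear map
\[
\phi_\kappa(y)=y|_{C_\kappa}+g_\kappa(y).
\]
By~\eqref{eq:cross}, every $i\in R_\kappa$ satisfies
\begin{equation}\label{eq:syn}
\sum_{t:\,w_t=i}\phi_\kappa(u_t)=
\begin{cases}(c_{ij})_{j\in C_\kappa}&\text{in (E)},\\ 0&\text{in (D)}.\end{cases}
\end{equation}

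The first part of the record is used only in (D). It lists the nonempty sets $I_\kappa,J_\kappa$ with their views, and all positions of the letters in them. This takes $O(\ell L^{-6}\cdot rL)=O(\ell)$ bits.

\paragraph{Step 2: types of positions.}
Position $t$ is a \emph{repeat} if its letter occurs in $(t-W,t)$. It is a \emph{head} if it is not a repeat and its letter occurs in $(t,t+W)$. Otherwise it is \emph{isolated}.

An isolated position $t$ is \emph{old} if there is a set $Y_t\subseteq[1,t-W]$ with $|Y_t|<2r$ for which $y_t=u_t+\sum_{t'\in Y_t}u_{t'}$ satisfies
\[
|\phi_\kappa(y_t)|\le\tau:=10L^5/p\qquad\text{for every view with }w_t\in R_\kappa.
\]
Here $|\cdot|$ is Hamming weight. Fix such a $Y_t$ for each old position. All other isolated positions are \emph{new}.

The second part of the record gives the type of each position and the number of new positions of each letter. This takes $O(N+s)=O(\ell)$ bits. Let $N_0,N_1,N_2$ be the numbers of nonisolated, old and new positions.

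A head has $s$ possible letters. A repeat is specified by its distance to the previous occurrence, which is also nonisolated. Mapping each head to the next occurrence of its letter shows that there are no more heads than repeats. Since $W<s$, the nonisolated positions can be filled in at most $(sW)^{N_0/2}$ ways.

\paragraph{Step 3: old positions are cheap given the rest.}
We select \emph{anchors}. An anchor is a pair $(t,\kappa)$ with $t$ old and $w_t\in R_\kappa$.

In (E), scan the old positions from right to left. Make $t$ an anchor, with its unique view, unless some anchor $t'\in(t,t+W)$ has its letter adjacent to $w_t$ in $\Gamma$. Anchors less than $W$ apart have distinct nonadjacent letters. So there are at most $a\lceil N/W\rceil$ anchors. An anchor at $t'$ is \emph{usable at $t$} if $t<t'<t+W$.

In (D), fix a view $\kappa$ and list the old positions $t$ with $w_t\in R_\kappa$ in increasing order. Call $t$ a \emph{$\kappa$-jump} if $g_\kappa(y_t)$ lies outside the span of its predecessors' values. There are at most $\dim U_\kappa$ such jumps. For each qubit $q$, cut $[N]$ into $\lceil N/W\rceil$ intervals of length at most $W$. Cut further so that every jump of either view of $q$ is an interval by itself. Call the resulting intervals the \emph{epochs} of $q$. Over all qubits there are at most $a\lceil N/W\rceil+8\ell/L^6$ epochs.

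In each epoch of $q$, take the last old position $t'$ with $Q_{w_{t'},q}\ne I$, if there is one. Make $(t',\kappa)$ an anchor, where $\kappa$ is the view of $q$ with $w_{t'}\in R_\kappa$. It is \emph{usable} at the earlier positions of its epoch. Note that every $\kappa$-jump $t$ gives an anchor $(t,\kappa)$.

The third part of the record lists the epochs, if any. For each anchor it lists $t$, $\kappa$, $w_t$, $Y_t$ and the support of $\phi_\kappa(y_t)$. Each entry takes $O(rL+\tau L)=O(L^6/p)$ bits. By the choice of $W$, the total is $O(N+W+\ell)=O(\ell)$.

Now let $t$ be old, and suppose that the record and $w_1,\dots,w_{t-1}$ are known. We claim that $w_t$ has at most $2W$ possible values. If $t$ is the position of an anchor, its letter is recorded, so assume it is not. Let $(t',\kappa)$ be usable at $t$.

First, $g_\kappa(y_{t'})$ is determined. In (E) it is zero. In (D), the epoch containing $t$ and $t'$ has no $\kappa$-jump. Hence $g_\kappa(y_{t'})$ lies in the span of the vectors
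\[
g_\kappa(y_{t''})=y_{t''}|_{C_\kappa}+\phi_\kappa(y_{t''})
\]
over anchors $(t'',\kappa)$ with $t''<t$. These are known from the prefix and the record. The restriction of $g_\kappa(y_{t'})$ to $J_\kappa$ is $y_{t'}|_{J_\kappa}$, which is known because the positions of the letters in $J_\kappa$ are recorded. This restriction identifies the element of the span.

It follows that $y_{t'}|_{C_\kappa}$ is determined. Since $Y_{t'}\subseteq[1,t-1]$, so is $(u_{t'}+u_{t-1})|_{C_\kappa}$. Let $\mathcal S$ be the union of the supports of these last vectors, over all anchors usable at $t$. Every letter of $\mathcal S$ occurs in $[t,t+W)$, so $|\mathcal S|\le W$. Because $t$ is isolated, its letter occurs exactly once in $[t,t']$. Thus $w_t\in\mathcal S$ whenever $w_t\in C_\kappa$ for some usable anchor.

In (E) such an anchor exists by construction. In (D), every qubit $q$ with $Q_{w_t,q}\ne I$ has an anchor usable at $t$. If none of these has $w_t\in C_\kappa$, then on each such qubit $Q_{w_t}$ has the same factor as the string of that qubit's anchor. The letters with this property form a known set without conflicts, of size at most $a\le W$. This proves the claim.

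Filling in the new positions freely, and then the old ones from left to right, bounds the number of words with a given record by
\begin{equation}\label{eq:first}
(sW)^{N_0/2}\,(2W)^{N_1}\,s^{N_2}.
\end{equation}

\paragraph{Step 4: new positions are cheap given the rest.}
Let $\theta=p/L^2$. There is a set $J\subseteq V$ with the following properties.
\begin{enumerate}
\item[(i)] At most $4\theta N$ positions carry letters of $J$.
\item[(ii)] In (E), at most $8\ell/L$ edges $ij$ of $\Gamma$ with $c_{ij}=1$ meet $J$.
\item[(iii)] For every view $\kappa$ and every set $Y$ of at most $2r$ positions, if $\phi_\kappa(\sum_{t\in Y}u_t)$ has weight greater than $\tau$, then its support meets $J$.
\end{enumerate}
Indeed, include each letter independently with probability $\theta$. By Markov's inequality, (i) and (ii) each fail with probability at most $1/4$. There are at most $2^L(N+1)^{2r}\le2^{9L^3}$ pairs $(\kappa,Y)$, and each violates (iii) with probability at most $e^{-\theta\tau}=e^{-10L^3}$.

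The fourth part of the record lists $J$, the positions and letters in (i), and the edges in (ii). This takes $O(s+\theta NL+\ell)=O(\ell)$ bits.

The record now determines $\phi_\kappa(u_t)|_{J\cap C_\kappa}$ for all $\kappa$ and $t$. To see this, note that $u_t|_J$ is known. In (D), $u_t|_{J_\kappa}$ and $c[I_\kappa,J_\kappa\cup J]$ are also known, because they depend only on recorded positions. They give the expansion of $g_\kappa(u_t)$ in the basis rows, and hence its restriction to $J\cap C_\kappa$.

Fix a letter $i$. For every position $t$ define the known vector
\[
z_t=\big(\phi_\kappa(u_t)|_{J\cap C_\kappa}\big)_{\kappa:\ i\in R_\kappa}.
\]
By~\eqref{eq:syn}, the record determines $\sum_{t:\,w_t=i}z_t$. Once the nonisolated and old positions are filled in, we therefore know the sum of $z_t$ over the new positions of $i$. Their number is recorded and is at most $r$. They are pairwise at least $W$ apart. They are free, by (iii) and the definition of a new position. Applying Lemma~\ref{lem:free} to each letter bounds the number of words with a given record by
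\begin{equation}\label{eq:second}
(sW)^{N_0/2}\,s^{N_1}\,W^{N_2}.
\end{equation}

The geometric mean of~\eqref{eq:first} and~\eqref{eq:second} is at most $(2sW)^{N/2}$. Summing over the $2^{O(\ell)}$ records proves the lemma.
\end{proof}

\subsection{From words to operator norms}

\begin{proof}[Proof of Theorem~\ref{thm:unc}]
Work in the standard realization of $G[V]$, and put $H=\sum_{i\in V}\hat P_i$. In a word of length $\ell$, call a letter \emph{heavy} if it occurs more than $L^2$ times. There are at most $s/L$ heavy letters, so
\[
H^\ell=\sum_{S\subseteq V,\ |S|\le s/L}F_S,
\]
where $F_S$ is the sum of $\hat P_w$ over words whose set of heavy letters is exactly $S$.

Fix $S$. For $\Lambda\subseteq[\ell]$, let $x\in(V\setminus S)^\Lambda$ use each letter at most $L^2$ times. Let $M_x$ be the sum of the terms of $F_S$ that agree with $x$ on $\Lambda$ and use letters of $S$ elsewhere. Write $F_{S,\Lambda}=\sum_xM_x$, so that $F_S=\sum_\Lambda F_{S,\Lambda}$. We claim that
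\begin{equation}\label{eq:Mx}
\|M_x\|\le2^\ell\,(2\lambda(S))^{\ell-|\Lambda|}.
\end{equation}

Consider the ordered product whose $t$-th factor is $\hat P_{x_t}$ for $t\in\Lambda$ and $\sum_{i\in S}z_i\hat P_i$ otherwise. It is a matrix polynomial in $z$. By Lemma~\ref{lem:real}, its norm on the torus $|z_i|=1$ is at most $(2\lambda(S))^{\ell-|\Lambda|}$. Extracting the part of a given degree in $z_i$ is a Fourier average, so it does not increase this supremum norm. Subtracting the parts of degrees $0,\dots,L^2$ in $z_i$ therefore costs a factor of at most $L^2+2\le2^{L^2}$. Do this for each $i\in S$ and then set all $z_i=1$. The result is $M_x$, and $L^2|S|\le\ell$ gives~\eqref{eq:Mx}.

Expand $\ntr F_{S,\Lambda}^\dagger F_{S,\Lambda}$ over pairs $(x',x)$. Reading $x'$ backwards and then $x$ gives a light word of length $2|\Lambda|$, which determines the pair. The pairs whose word is not tame account for at most $s^{2\ell}\le2^{2\ell L}$ words of length $2\ell$. By Lemma~\ref{lem:wild}, their total conditional expectation has magnitude at most $1$. For the other pairs use Lemma~\ref{lem:count} and~\eqref{eq:Mx}. This gives
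\[
\E\big[\ntr F_{S,\Lambda}^\dagger F_{S,\Lambda}\mid\mathcal F_S\big]\le1+2^{O(\ell)}(sW)^{|\Lambda|}\lambda(S)^{2(\ell-|\Lambda|)}.
\]
Put $\mu_S=\lambda(S)+\sqrt{sW}\ge1$, which is determined by $\mathcal F_S$. Cauchy--Schwarz over the $2^\ell$ sets $\Lambda$ yields
\[
\E\big[\ntr F_S^\dagger F_S\mid\mathcal F_S\big]\le2^{O(\ell)}\mu_S^{2\ell}.
\]

The matrices have dimension $2^s$, so $\|F_S\|^2\le2^s\,\ntr F_S^\dagger F_S$. Apply Markov's inequality conditionally on $\mathcal F_S$. It shows that $\|F_S\|\le2^{O(\ell)}\mu_S^\ell$ except with probability $2^{-3\ell}\le m^{-3s}$. There are at most $(2m)^s$ pairs $(V,S)$ with $|V|=s$, and $\sum_{s\ge1}(2/m^2)^s\le1/m$. So with probability at least $1-1/m$ all these bounds hold together.

On that event, use $\lambda(V)^\ell=\|H^\ell\|\le2^s\max_S\|F_S\|$. For an absolute constant $C_1$ and every nonempty $V$, we obtain
\begin{equation}\label{eq:rec}
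\lambda(V)\le C_1\Big(\sqrt{|V|W_V}+\max_{S\subseteq V,\ |S|\le|V|/L}\lambda(S)\Big).
\end{equation}
Take $m$ large enough that $L\ge4C_1^2$. Induction on $|V|$ now gives $\lambda(V)\le2C_1\sqrt{|V|W_V}$, because the maximum in~\eqref{eq:rec} is at most $2C_1\sqrt{|V|W_V/L}\le\sqrt{|V|W_V}$.

Finally we use the sorting argument that~\cite{CGY} applies to anticommuting strings. Fix any realization and any state. Order the numbers $|\tr(P_i\rho)|$, $i\in V$, as $x_1\ge x_2\ge\cdots$. Lemma~\ref{lem:real}, applied to the first $j$ strings with suitable signs, gives $jx_j\le2C_1\sqrt{jW_V}$. Hence
\[
\sum_jx_j^2\le4C_1^2W_V(1+\ln m)=O(a_VL^7/p).\qedhere
\]
\end{proof}

\subsection{Optimality of grouping}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
An independent set of $\Gamma$ indexes commuting strings. A common eigenstate gives $\beta(V)\ge\alpha(\Gamma[V])$. The upper bound on $\beta(V)$ is Theorem~\ref{thm:unc}.

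Let $\varrho=\max_V|V|/\alpha(\Gamma[V])$. Repeatedly removing a largest independent set colors $\Gamma$ with at most $1+\varrho\ln m$ colors. So some $V$ satisfies
\begin{equation}\label{eq:hall}
|V|/\beta(V)=\Omega\big(p\,\chi(\Gamma)/\log^8m\big).
\end{equation}
Lemma~\ref{lem:lecam} gives the lower bound on copies. For the upper bound, measure each color class of $\Gamma$ on $O(\log m/\eps^2)$ copies, and apply Hoeffding's inequality with a union bound.
\end{proof}

\section{Computational gaps without quantum memory}

\subsection{The reduction}

\begin{lemma}\label{lem:red}
There is an absolute constant $C_2$ such that the following holds for every integer $b\ge3$. Every language in $\NP$ has a randomized polynomial-time map to lists $A\subseteq\{I,X,Z\}^{\otimes n}$ of weight at most $\log^9n$, with $n^b\le m\le n^{b+1}$ and $n$ at least the input length. With probability $1-o(1)$, the strings are distinct and nonidentity, and
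\begin{itemize}
\item on positive instances, $A$ is easy;
\item on negative instances, $\beta(A)\le C_2n$.
\end{itemize}
\end{lemma}
\begin{proof}
Apply Theorem~\ref{thm:khot} with $(\log K)/25\ge b+1$ to get a graph $\Gamma_0$ on $\nu$ vertices. Taking disjoint copies, we may assume that $\nu$ is large and is at least the input length. Put
\[
D=\lceil\log_K\nu\rceil,\qquad n_0=D\nu,\qquad m=\nu^{b+1}.
\]
Sample $m$ independent uniform tuples of $D$ vertices. To the tuple $(v_1,\dots,v_D)$ assign the $n_0$-qubit string
\[
Q=\bigotimes_{j=1}^D\Big(X_{v_j}\prod_{v\sim v_j}Z_v\Big).
\]
Two such strings conflict exactly when their tuples are adjacent in some coordinate.

Let $A$ be the dilution of this list. It acts on $n=n_0L^7=\Theta(\nu\log^8\nu)$ qubits, so $n^b\le m\le n^{b+1}$. Its weights are at most $(\Delta+1)DL^7\le\log^9n$. Given the tuples, the strings are independent and each is uniform on at least $2^{L^7}$ values. So they are distinct and nonidentity with probability $1-o(1)$.

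Suppose $\Gamma_0$ is $K$-colorable. Group the tuples by the colors of their coordinates. This gives at most $K^D\le K\nu\le n$ compatible groups, and dilution preserves compatibility.

Suppose instead that $\alpha(\Gamma_0)\le\nu K^{-(b+1)}$. Every independent set of the conflict graph $\Gamma$ lies in a product of $D$ independent sets of $\Gamma_0$. There are at most $2^{n_0}$ such products, and each has measure at most $K^{-(b+1)D}\le1/m$. A fixed product receives at least $2n_0$ samples with probability at most $1/(2n_0)!\le2^{1-2n_0}$. Hence $\alpha(\Gamma)\le2n_0$ with probability $1-o(1)$. Theorem~\ref{thm:unc} then gives $\beta(A)=O(n_0L^7)=O(n)$.
\end{proof}

\subsection{Testing a protocol}

\begin{lemma}\label{lem:test}
For every efficient protocol there is a polynomial-time quantum algorithm with the following behavior on input $A$. It accepts with probability at least $0.99$ if the protocol solves Problem~\ref{prob} for $A$ with $\eps=1/6$. It rejects with probability at least $0.99$ if some $d_i\le1/5$.
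\end{lemma}
\begin{proof}
The states $\rho_0$ and $\rho_i$ are efficiently samplable mixtures of product states. For each $i$, run the protocol repeatedly on both states. Estimate, to within $0.01$, the two probabilities that its $i$-th output exceeds $1/4$ in magnitude. Accept if the estimated difference is at least $1/4$ for every $i$. The true difference is at least $1/3$ for a correct protocol, and it is never more than $d_i$. By Hoeffding's inequality, $O(\log m)$ runs per state suffice.
\end{proof}

When a protocol is only promised to work on some lists, we enforce its limits on time, copies and memory on all lists. This does not affect its behavior under the promise.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Apply Lemma~\ref{lem:red} and then Lemma~\ref{lem:test}. On a positive instance the list is easy, so the test accepts. On a negative instance, Lemma~\ref{lem:lecam} with $T\le cm/n$ gives $\E_id_i\le\sqrt{cC_2/8}$. This is at most $1/5$ for small $c$, so the test rejects. Thus $\NP\subseteq\BQP$.
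\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:color}]
Given $\Gamma$, delete each edge with probability $1/2$. Run the test on the standard realization of the resulting graph. Deleting edges cannot increase $\chi$, so the test accepts if $\chi(\Gamma)\le K(m)$. If $\chi(\Gamma)\ge C\,T(m)\log^8m$ with $C$ large, then~\eqref{eq:hall} and Lemma~\ref{lem:lecam} give some $d_i\le1/5$, with probability at least $1-1/m$.
\end{proof}

\subsection{Inapproximability}

\begin{proof}[Proof of Corollary~\ref{cor:approx}]
Use Lemma~\ref{lem:red}. On a positive instance, every distribution puts mass at least $1/n$ on some compatible group, so $\delta_A\ge1/n$. Now take a largest group. Prepare $|+\rangle$ on the qubits where it uses $X$, and $|0\rangle$ on the others. Every string of $A$ has expectation $0$ or $1$ in this state, and every string of the group has expectation $1$. Thus $\beta(A)$ and $\|\sum_iP_i\|$ are both at least $m/n$.

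On a negative instance, $\beta(A)\le C_2n$ and $\delta_A\le\beta(A)/m\le C_2n/m$. By Cauchy--Schwarz, $\|\sum_iP_i\|\le\sqrt{m\beta(A)}\le\sqrt{C_2mn}$. Since $n\le m^{1/b}$, taking $b$ large proves all three claims.
\end{proof}

\section{Computational gaps with bounded quantum memory}\label{sec:memory}

We place many copies of a hard list side by side, so that a small memory is of little use for a typical one.

\begin{lemma}\label{lem:blocks}
Let $A_1$ be a list of $m_1$ nonidentity strings. Let $A$ consist of $B$ copies of $A_1$ on disjoint blocks of qubits. Every protocol with $k$ qubits of persistent memory that uses $T$ copies of the state satisfies
\[
\E_i\,d_i\le T\sqrt{\beta(A_1)/m_1+k/B},
\]
where $i$ indexes a uniformly random string of $A$.
\end{lemma}
\begin{proof}
Run the first $t-1$ steps on $\rho_0$. Step $t$ is then a channel $\mathcal N_t$ from the fresh copy to the whole classical transcript $O$ and the memory $M$. Replacing copies of $\rho_0$ by $\rho_i$ one at a time, starting from the last, gives
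\begin{equation}\label{eq:hyb}
d_i\le\frac{3\eps}{2}\sum_{t=1}^T\|\mathcal N_t(P_i/2^n)\|_1.
\end{equation}

Fix $t$, and apply $\mathcal N_t$ to half of a maximally entangled state. Measuring $P_i^\top$ on the other half gives a uniform sign $X_i$. Given this sign, $OM$ is in the state $\mathcal N_t((I+X_iP_i)/2^n)$. With entropies in bits, the quantum Pinsker inequality gives
\begin{equation}\label{eq:pins}
\|\mathcal N_t(P_i/2^n)\|_1^2\le(2\ln2)\big(1-H(X_i\mid OM)\big).
\end{equation}

Choose one string from each block, uniformly and independently. Their transposes can be measured together; call the outcomes $Y_1,\dots,Y_B$. For each choice of strings, strong subadditivity and Holevo's bound give
\[
\sum_{j=1}^BH(Y_j\mid OM)\ \ge\ H(Y_1\cdots Y_B\mid OM)\ \ge\ \sum_{j=1}^BH(Y_j\mid O,Y_1,\dots,Y_{j-1})-k.
\]
Conditioned on $O,Y_1,\dots,Y_{j-1}$, the state of block $j$ does not depend on the string chosen for that block. A sign with mean $x$ has entropy at least $1-x^2$, and $P^\top=\pm P$. So each term in the last sum averages to at least $1-\beta(A_1)/m_1$. Dividing by $B$, we get
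\[
\E_i\big[1-H(X_i\mid OM)\big]\le\beta(A_1)/m_1+k/B.
\]
The lemma follows from~\eqref{eq:hyb}, \eqref{eq:pins}, concavity of the square root, and $\eps\le1/6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:memory}]
Apply Lemma~\ref{lem:red} with $b>1/\eta$ to get a list $A_1$ of $m_1$ strings on $n_1\le m_1^{1/b}$ qubits. Take $B=\lceil m_1^{1/\gamma}\rceil$ copies on disjoint blocks. The new list has $n=Bn_1$ qubits and $Bm_1\le n^2$ strings, of weight at most $\log^9n$. Also $n_1\le n^{1/b}\le n^\eta$.

On a positive instance, merging corresponding groups across the blocks gives at most $n_1\le n^\eta$ compatible groups. The protocol is therefore correct, and the test of Lemma~\ref{lem:test} accepts.

On a negative instance, $\beta(A_1)\le C_2n_1$. For $k\le n^{1-\gamma}$ we have $k/B\le n_1n^{-\gamma}\le n_1/m_1$. Moreover $n^\gamma\le2m_1n_1$. Lemma~\ref{lem:blocks} with $T\le n^{\gamma/2-\eta}$ gives
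\[
(\E_id_i)^2\le n^{\gamma-2\eta}\,\frac{(C_2+1)n_1}{m_1}\le2(C_2+1)\,n^{2/b-2\eta}=o(1).
\]
The test rejects, so $\NP\subseteq\BQP$.
\end{proof}

\end{document}
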